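# A Scalable Algorithm for Restorable Network Design, and the Parallel Complexity of Multi-Stage Positive Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear programs with nonnegative data in which decisions fall into $d$ stages, each stage covering the demands created by the one before. Covering problems have one stage. Mixed packing and covering, facility location, and the design of networks with shared back-up capacity have two. We give a deterministic algorithm that finds a feasible solution of cost at most $1+\epsilon$ times the optimum using $(d\epsilon^{-1}\log N)^{O(d)}$ matrix-vector products, where $N$ is the number of nonzeros. The bound does not depend on the coefficients. For every fixed $d$ and $\epsilon$, this means polylogarithmic parallel time and nearly linear work. The algorithm also runs by local message passing, with an additional polylogarithmic dependence on the range of the data. In particular, it solves the fractional design problem for restorable flows on given path sets, with partial restoration and in a distributed fashion, answering three questions of Fleischer, Meyerson, Saniee, Shepherd and Srinivasan.

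We then show that the exponent must grow linearly with $d$. For fixed $\epsilon$ and $3\le d\le\sqrt{\log N}$, the number of matrix-vector products required is $(\log N)^{\Theta(d)}$, even for randomized algorithms. For polynomially bounded data, so is the number of rounds of $O(\log N)$-bit messages. With $O(\log N)$ stages, both numbers are $N^{\Omega(1)}$. These lower bounds are unconditional.

Keywords – **Network design, shared restoration, positive linear programming, parallel and distributed algorithms, approximation scheme, lower bounds.**

## 1 Introduction

Two back-up flows can share capacity if no failure activates both. The capacity to be bought on a link is therefore the maximum of its loads over the failure states, and the cost of a network is a sum of such maxima. The corresponding linear program (LP) has a constraint for every link in every state, so it is large even when the network is not.

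Fleischer, Meyerson, Saniee, Shepherd and Srinivasan [8] gave combinatorial approximation schemes for routing such *restorable flows* in a network with given capacities. They left open whether there is a similar scheme for choosing the capacities. They also asked about restoring only a fraction of each demand, and about a distributed implementation.

The design question runs into a limitation of the method itself. Algorithms for packing and covering rest on the fact that using a resource makes it dearer. When capacity can be bought and shared, the opposite also happens. One commodity buys capacity, which makes a path cheap for a second commodity, which buys capacity elsewhere, and so on. A parallel algorithm cannot wait for such a chain to end.

We treat the general form of this situation. In a *$d$-stage positive program*, the first-stage variables cover a given demand, and in doing so they create demands that the second-stage variables must cover. This continues for $d$ stages. We show that the number of stages governs the parallel complexity of approximation.

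Our results are the following. Here $N$ is the number of nonzeros of the program, which is given explicitly, and $0<\epsilon\le1$.

* **An approximation scheme** (Theorem 5). A feasible solution within $1+\epsilon$ of optimal can be found with $(d\epsilon^{-1}\log N)^{O(d)}$ matrix-vector products, whatever the coefficients. If the nonzero data lie in $[1/\Gamma,\Gamma]$, the same bound with $\log(N\Gamma)$ in place of $\log N$ holds for rounds of local communication.
* **Restorable network design** (Theorem 6). With given path sets and fractional capacities, a design within $1+\epsilon$ of minimum cost can be found in $O(\epsilon^{-8}\log^6(N/\epsilon))$ parallel steps of linear work. Paths may overlap, failure states are arbitrary, and restoration may be partial. Upper bounds on capacities can be respected to within $1+\epsilon$ by using one more stage.
* **Lower bounds** (Theorems 8 and 9, Corollary 10). For fixed $d\ge3$, every 2-approximation algorithm for $d$-stage programs needs $(\log N)^{d-2-o(1)}$ products, or as many rounds of $O(\log N)$-bit messages. With $O(\log N)$ stages it needs $N^{\Omega(1)}$.

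To our knowledge, a polylogarithmic bound was not known even for general two-stage programs. The lower bounds show that no such bound extends to logarithmically many stages in either model.

Section 2 defines the problems and the models of computation. Section 3 reviews earlier work and then presents and analyzes the algorithm. Section 4 applies it to network design. Section 5 proves the lower bound for matrix-vector products, and Section 6 extends it to message passing. Section 7 lists open questions.

## 2 The Model

We start from the model of [8], slightly generalized. A network has links $e\in E$, with cost $c(e)>0$ per unit of capacity. Commodity $k$ has a demand $D_k>0$, a restoration fraction $\alpha_k\in[0,1]$, and a set $\Lambda_k$ of paths. There is a set $Q$ of states, including a normal state in which nothing fails. State $q$ destroys a set $\Lambda(q)$ of paths, and we assume that it leaves each commodity at least one path.

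Let $f(P)$ be the primary flow on path $P$. When the failed paths of commodity $k$ form the nonempty set $F$, it adds back-up flow $g^F(P)$ on each surviving path $P$. Only sets of the form $F=\Lambda_k\cap\Lambda(q)$ occur, and we put $g^\emptyset=0$. The *restorable network design problem* (RND) is

$$\min\ \sum_e c(e)z(e)+EC(f,g)$$

subject to $f,g,z\ge\mathbf 0$ and:

* $\sum_{P\in\Lambda_k}f(P)\ge D_k$ for all $k$;
* $\sum_{P\in\Lambda_k\setminus F}[f(P)+g^F(P)]\ge\alpha_kD_k$ for all $k$ and $F$;
* $z(e)\ge\sum_k\sum_{P\in\Lambda_k\setminus\Lambda(q):\,e\in P}[f(P)+g^{\Lambda_k\cap\Lambda(q)}(P)]$ for all $e$ and $q$.

Here $EC$ is any linear function with nonnegative coefficients, such as zero or the expected operating cost of [8]. In [8], every set $F$ is a single path and $\alpha_k=1$. Upper bounds $z(e)\le u(e)$ are treated in Section 4.

### 2.1 A more general problem

A *$d$-stage positive program* is an LP

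$$
\begin{aligned}
\min\quad &c_1x_1+\dots+c_dx_d\\
&B_1x_1\ge b,\\
&B_{t+1}x_{t+1}\ge A_tx_t\qquad(1\le t<d),\\
&x_1,\dots,x_d\ge\mathbf 0,
\end{aligned}\tag{1}
$$

where the matrices $A_t,B_t$ and the vectors $b,c_t$ are nonnegative. The variables $x_t$ and the rows of $B_t$ form *stage $t$*. The left side of a row is its *supply* and the right side is its *demand*.

We require that $b\ne\mathbf 0$, that no stage is empty, that every row of each $B_t$ is nonzero, and that every variable has positive cost or creates some demand. This excludes only trivialities. A row with no supplier either makes the program infeasible or forces the variables that demand it to vanish. A variable with no cost and no demands satisfies its rows for free. One pass from stage $d$ back to stage 1 removes both.

Problem (RND) has two stages, $(f,g)$ and $z$. So does fractional facility location. Mixed packing and covering, $\min\{\lambda: Cx\ge\mathbf 1,\ \lambda\mathbf 1\ge Px\}$, is the two-stage case with a single second-stage variable. A variable that creates demand several stages later can be carried there by copies $x'\ge x$, which multiplies the size by $O(d)$.

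We use two models of computation.

In the *product model*, the algorithm knows $b$, $c$ and the dimensions of the stages. Let $A$ and $B$ be the block matrices formed by all the $A_t$ and all the $B_t$. A *product* returns one of $Ax$, $Bx$, $A^{\mathsf T}y$, $B^{\mathsf T}y$ exactly, for any chosen real vector. All other computation is free.

In the *message model* (the CONGEST model on the constraint graph), each row and each variable is an agent. A row and a variable are neighbors if the variable occurs in the row. An agent knows its own coefficients and stage, and the parameters $N,d,\epsilon,\Gamma$, where $\Gamma\ge4$ and all nonzero data lie in $[1/\Gamma,\Gamma]$. In each synchronous round, an agent may send a message of bounded length to each neighbor. At the end, each variable outputs its value.

### 2.2 Notation

Variables are indexed by $i$ and rows by $j$. We let $N\ge2$ be an upper bound on the number of nonzeros in $A,B,b,c$. It also bounds the numbers of rows, variables and stages. The optimal value is $\mathrm{OPT}$, and $\log$ denotes the binary logarithm.

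## 3 Solving Multi-Stage Positive Programs

Luby and Nisan [12] showed that packing and covering LPs can be approximated in polylogarithmic parallel time, independently of the coefficients. Young extended this to mixed packing and covering [17], and later gave a separate algorithm for facility location [18]. Further work improved the dependence on $\epsilon$ [1, 13], treated fair objectives [6], and studied the oracle complexity of packing and covering [7]. Distributed algorithms appear in [2, 11] for packing and covering, and in [3] for the mixed problem. The linear programs in these papers are special cases of (1) with $d\le2$, and on those special cases the earlier algorithms are faster than ours. Sequential schemes for restoration problems include [8], which builds on Garg and Könemann [9], and the scheme of [4] for capacity allocation under local restoration.

We borrow two devices. As in [12, 17], all profitable variables grow at once by a small factor. As in [6], constraints are penalized by high powers. What we add is a nested schedule and its analysis. The schedule does not wait until no variable is profitable. It uses only the fact that each variable is unprofitable most of the time.

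We first rescale the program. For $t=d,d-1,\dots,1$, scale the variables of stage $t$, and then its rows, by powers of two so that

$$\tfrac12<c_i+\sum_jA_{ji}\le1,\qquad 1\le\sum_iB_{ji}<2.\tag{2}$$

This takes $O(d)$ products or rounds and does not change $\mathrm{OPT}$. For the scaled program, put $U=\sum_jb_j$ and $Z=(4N)^d$.

**Lemma 1** *Every feasible $x$ satisfies $\sum_ix_i\le Z\,cx$. Moreover, $U/Z\le\mathrm{OPT}\le ZU$.*

*Proof:* Let $S_t$ be the sum of the variables of stage $t$, with $S_{d+1}=0$. By feasibility and (2), the total demand in stage $t$ is at most $2NS_t$. The first part of (2) then gives $S_t\le2c_tx_t+4NS_{t+1}$, so $S_t\le2(4N)^{d-1}cx$. Summing over $t$ proves the first claim, and $U\le2NS_1\le Z\,cx$. Finally, setting every variable of stage $t$ to $UN^{t-1}$ is feasible and costs at most $UN^d$. ■

### 3.1 Approximation Scheme

The algorithm needs bounds $0<U_-\le\mathrm{OPT}\le U_+$, such as those of Lemma 1. Its parameters are

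$$\theta=\frac{\epsilon}{40d},\qquad \gamma=\frac\theta Z,\qquad \xi=\frac{\theta U_-}{3Z},\qquad L=\ln\frac{6Z^2U_+}{\theta^2U_-},$$

$$r=\lceil L/\theta\rceil,\qquad \eta=\frac\theta{r+1},\qquad K=\lceil L/\eta\rceil,\qquad W=\lceil2K/\theta\rceil .$$

It keeps a positive vector $x$ and a scale $\sigma\le1$, and it works with $\sigma b$ in place of $b$. Let $u_j$ and $v_j$ be the current demand and supply of row $j$, and let $\rho_j=u_j/v_j$. The row charges a price $y^+_j$ for demand and pays a price $y_j^-$ for supply:

$$y_j^+=\rho_j^{\,r},\qquad y_j^-=\frac r{r+1}\,\rho_j^{\,r+1}.$$

To keep messages short, the row rounds a nonzero $\rho_j$ down to an integer power of $e^\eta$. The resulting prices $\hat y^\pm$ satisfy $e^{-\theta}y^\pm\le\hat y^\pm\le y^\pm$. Figure 1 gives the algorithm, with $\zeta_t=\xi(1+N+\dots+N^{t-1})$.

```
StagedLP(A, B, b, c)

Input:  a d-stage positive program satisfying (2); bounds U₋, U₊.
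Output: a feasible solution of cost at most (1+ε)·OPT.

(1)  x_i ← ξ·N^(t−1) for every variable i, where t is its stage
(2)  σ ← exp(−Kη)
(3)  repeat K times                                      – one phase –
(4)      Settle(1)
(5)      σ ← σ·exp(η)
(6)  return x̂, where x̂_i = exp(2θt)·(x_i + ζ_t) in stage t

Settle(t)

(7)  repeat W times
(8)      if t < d, Settle(t+1)
(9)      for all variables i of stage t simultaneously   – one step –
(10)         if (Bᵀŷ⁻)_i > exp(3θ)·(c_i + γ + (Aᵀŷ⁺)_i),
(11)             x_i ← x_i·exp(η)                        – raise i –
```

Figure 1: An approximation scheme for $d$-stage positive programs.

### 3.2 Analysis of the algorithm

The two prices of a row are nearly equal:

$$y_j^+\le e^{2\theta}y_j^-+\gamma.\tag{3}$$

Indeed, if $\rho_j\ge e^{-\theta}$, then $y_j^+/y_j^-=(1+1/r)/\rho_j\le e^{2\theta}$. Otherwise $y_j^+\le e^{-L}\le\gamma$.

We measure progress by the potential

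$$\Phi=\sum_i(c_i+\gamma)x_i+\frac1{r+1}\sum_ju_j\rho_j^{\,r}.$$

Its derivatives are

$$\frac{\partial\Phi}{\partial x_i}=c_i+\gamma+(A^{\mathsf T}y^+)_i-(B^{\mathsf T}y^-)_i,\qquad \frac{\partial\Phi}{\partial\sigma}=\sum_jb_jy_j^+ .$$

**Lemma 2** *No step increases $\Phi$. If $\Phi\le2\,\mathrm{OPT}$ when a phase begins, then each variable is raised at most $K$ times in that phase.*

*Proof:* A variable raised in a step of stage $t$ satisfies, before the step,
$$(B^{\mathsf T}y^-)_i>e^{2\theta}\big(c_i+\gamma+(A^{\mathsf T}y^+)_i\big).$$
Move $x$ along the segment from its old value to its new one. The ratios $\rho_j$ of stage $t$ fall by a factor of at most $e^\eta$, and those of stage $t+1$ rise by at most that factor. Each price therefore changes by a factor of at most $e^\theta$. So $\partial\Phi/\partial x_i<0$ along the whole segment for every raised $i$, which proves the first claim.

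It follows that $\xi\le x_i\le2U_+/\gamma=e^L\xi$ throughout the phase. This allows at most $L/\eta\le K$ raises. ■

Fix an optimal solution $x^*$. Let $C_t$ be the sum of $(c_i+2\gamma)x_i^*$ over the variables of stages $t,\dots,d$, and let $C_{d+1}=0$. By Lemma 1, $C_1\le(1+2\theta)\mathrm{OPT}$. Write $y_t^-$ for the vector of supply prices in stage $t$.

The next lemma is the heart of the proof. It says that after $\mathsf{Settle}(t)$, the prices of stage $t$ do not overstate what it costs $x^*$ to provide its supply.

**Lemma 3** *Suppose that $\Phi\le2\,\mathrm{OPT}$ when a phase begins. Whenever a call to $\mathsf{Settle}(t)$ returns during that phase,*
$$y_t^-\cdot B_tx_t^*\le e^{7\theta(d-t+1)}C_t .$$

*Proof:* We use downward induction on $t$. Terms that refer to stage $d+1$ are zero.

During the call, the demands of stage $t$ are fixed and its supplies only grow. Hence $y_t^-$ only decreases. Let $y^{\rm end}$ be its final value. Let $y^{(s)}$ be the value of $y_{t+1}^-$ at the start of the $s$th step of stage $t$ in this call, and let $\bar y$ be the average of $y^{(1)},\dots,y^{(W)}$.

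Suppose that variable $i$ is not raised in step $s$. The test in line (10) gives $(B^{\mathsf T}y^-)_i\le e^{4\theta}(c_i+\gamma+(A^{\mathsf T}y^+)_i)$ at that time. By (3), by $\sum_jA_{ji}\le1$, and by the monotonicity of $y^-_t$,
$$(B_t^{\mathsf T}y^{\rm end})_i\le e^{6\theta}\big(c_i+2\gamma+(A_t^{\mathsf T}y^{(s)})_i\big).$$
By Lemma 2, this holds for at least $W-K\ge e^{-\theta}W$ values of $s$. These values depend on $i$. However, the right side is nonnegative for every $s$, so we may sum over all $s$ on the right. We obtain
$$(B_t^{\mathsf T}y^{\rm end})_i\le e^{7\theta}\big(c_i+2\gamma+(A_t^{\mathsf T}\bar y)_i\big)$$
for every variable $i$ of stage $t$, with the same $\bar y$.

Multiply by $x_i^*$, sum over $i$, and use $A_tx_t^*\le B_{t+1}x^*_{t+1}$:
$$y^{\rm end}\cdot B_tx_t^*\le e^{7\theta}\big(C_t-C_{t+1}+\bar y\cdot B_{t+1}x_{t+1}^*\big).$$
Each $y^{(s)}$ was read just after a return from $\mathsf{Settle}(t+1)$. By induction, the last term in the parentheses is at most $e^{7\theta(d-t)}C_{t+1}$, and the lemma follows. ■

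**Lemma 4** *The vector $\hat x$ is feasible for (1), and $c\hat x\le(1+\epsilon)\mathrm{OPT}$.*

*Proof:* Initially $\sigma U\le e^{-L}ZU_+\le\xi$. By (2), the initial $x$ therefore has $\rho_j\le1$ in every row. It also has $\sum_ix_i\le\xi Z$. Thus initially
$$\Phi\le(1+\gamma)\sum_ix_i+\sigma U\le3\xi Z\le\theta\,\mathrm{OPT}.$$

We claim that at the start of each phase, and at the end of the last,
$$\Phi\le\big(\theta+\sigma e^{(7d+6)\theta}\big)\mathrm{OPT}.\tag{4}$$
The right side is at most $e^{14d\theta}\mathrm{OPT}\le2\,\mathrm{OPT}$. So if (4) holds when a phase begins, Lemmas 2 and 3 apply. Line (4) of the algorithm does not increase $\Phi$. After it, (3) and $b\le B_1x_1^*$ give
$$\sum_jb_jy_j^+\le e^{2\theta}e^{7d\theta}C_1+\gamma U\le e^{(7d+5)\theta}\mathrm{OPT}.$$
While line (5) increases $\sigma$ by $\Delta\sigma$, the prices grow by a factor of at most $e^\theta$. Hence $\Phi$ grows by at most $\Delta\sigma\,e^{(7d+6)\theta}\mathrm{OPT}$. This proves the claim.

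At the end $\sigma=1$. Consider a row with $\rho_j>e^{2\theta}$. Since $\Phi\le2U_+$ and $e^{\theta r}\ge\max\{e^L,\theta(r+1)\}$,
$$u_j\le2(r+1)U_+e^{-2\theta r}\le2U_+e^{-L}/\theta\le\xi .$$
So every row satisfies $u_j\le e^{2\theta}v_j+\xi$. Put $\zeta_0=0$, so that $\zeta_t=\xi+N\zeta_{t-1}$. Under $\hat x$, a row of stage $t$ has supply at least
$$e^{2\theta t}(v_j+\zeta_t)\ge e^{2\theta(t-1)}(u_j+N\zeta_{t-1}),$$
and by (2) its demand is at most the right side. Hence $\hat x$ is feasible.

The terms $\zeta_t$ cost at most $2\xi N^d\le\theta\,\mathrm{OPT}$ in total. Therefore
$$c\hat x\le e^{2d\theta}(e^{14d\theta}+\theta)\mathrm{OPT}\le e^{17d\theta}\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.\qquad■$$

**Theorem 5** *Let $0<\epsilon\le1$. A feasible solution of cost at most $(1+\epsilon)\mathrm{OPT}$ to a $d$-stage positive program can be computed deterministically:*

*(a) with $O(\epsilon W^{d+1})$ products, where $W=O(d^5\epsilon^{-3}\log^2(N/\epsilon))$;*

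*(b) in $O(\epsilon W^{d+1})$ rounds of the message model, where $W=O(d^5\epsilon^{-3}\log^2(N\Gamma/\epsilon))$ and messages have $O(\log(N/\epsilon)+\log\log\Gamma)$ bits.*

*If arithmetic operations, logarithms and exponentials have unit cost, algorithm (a) uses $O(N)$ work and $O(\log N)$ parallel time per product.*

*Proof:* Lemma 4 gives correctness. The number of steps is $K(W+\dots+W^d)\le2KW^d\le\theta W^{d+1}$, and $W=O(L^2/\theta^3)$. A step consists of four products and coordinatewise operations. For (a), take $U_-=U/Z$ and $U_+=ZU$. Then $L=O(d\log(N/\epsilon))$.

For (b), the agents cannot afford to compute $U$, so they take $U_\pm=(N\Gamma^2)^{\pm(d+1)}$. To check these bounds, consider the program before scaling. Setting the variables of stage $t$ to $(N\Gamma^2)^t$ is feasible and costs at most $U_+$. Conversely, in any feasible solution some first-stage variable is at least $(N\Gamma^2)^{-1}$. If it has no cost, it creates a demand that forces some second-stage variable to be at least $(N\Gamma^2)^{-2}$. Continuing until a variable of positive cost is reached gives $\mathrm{OPT}\ge U_-$. Thus $L=O(d\log(N\Gamma/\epsilon))$.

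A step takes two rounds. Each row sends the exponent of its rounded ratio, and each variable reports whether it was raised. The scale factors and all nonzero ratios lie between $(N\Gamma/\epsilon)^{-O(d)}$ and $(N\Gamma/\epsilon)^{O(d)}$, so their exponents fit in the stated number of bits. ■

## 4 The Restorable Network Design Problem

Let $N$ be the size of (RND). It is $O\big(|Q|(|E|+\sum_k\sum_{P\in\Lambda_k}|P|)\big)$.

**Theorem 6** *(a) A feasible solution of (RND) within $1+\epsilon$ of minimum cost can be computed in $O(\epsilon^{-8}\log^6(N/\epsilon))$ steps, each taking $O(N)$ work and $O(\log N)$ parallel time.*

*(b) If the nonzero data lie in $[1/\Gamma,\Gamma]$, such a solution can be computed in $O(\epsilon^{-8}\log^6(N\Gamma/\epsilon))$ synchronous exchanges between each commodity and the links on its own paths.*

*(c) Suppose that we are given a budget $C>0$ and bounds $u(e)>0$, and that some solution with $z\le u$ costs at most $C$. Then a solution with $z\le(1+\epsilon)u$ and cost at most $(1+\epsilon)C$ can be computed in $O(\epsilon^{-11}\log^8(N/\epsilon))$ steps of the kind in (a).*

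*Proof:* The first two families of constraints in (RND) form stage 1, and the third forms stage 2. Every row has a supplier, since some path of each commodity survives in each state. Every flow variable loads some link in some state, and every $z(e)$ has positive cost. So (a) is Theorem 5(a) with $d=2$.

For (b), apply Theorem 5(b). Each commodity simulates its own variables and first-stage rows. Each link $e$ simulates $z(e)$ and the rows $(e,q)$, and in an exchange it publishes one short number per state.

For (c), remove all costs and add a second-stage variable $z_0\ge EC(f,g)$. Add a third stage with one variable $\lambda$ and the rows $u(e)\lambda\ge z(e)$ and $C\lambda\ge z_0+\sum_ec(e)z(e)$. The minimum of $\lambda$ is at most 1, so Theorem 5(a) with $d=3$ gives the result. ■

## 5 A Lower Bound for Matrix-Vector Products

The nested loops of Figure 1 multiply the running time at every stage. We now show that some such growth is unavoidable.

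The idea is that a few stages can describe all paths through a very long graph, by the recursive subdivision used in Savitch's theorem [16]. We hide the weights of the arcs behind a small number of variables, using the polynomial codes of Kautz and Singleton [10]. An algorithm must then discover a cheap path a few arcs at a time.

Fix integers $d\ge3$ and $\ell\ge2$, and put
$$M=\ell^{\,d-2}.$$
Throughout Sections 5 and 6, $M$ is larger than a suitable absolute constant. Choose a prime $p\in[M^{20},2M^{20}]$ and a power of two $V=2^h\in[M^{54},2M^{54}]$. Note that $h\le55\log M$.

### 5.1 The hard programs

Let $H$ be a directed multigraph with node layers $0,\dots,M$ and at most $M^{110}$ nodes and arcs. Every arc goes from a layer to the next, and at most two arcs leave any node. There is a source $s$ in layer 0. Layer $M$ consists of two nodes $\tau_0,\tau_1$, both reachable from $s$. Each arc $a$ has a weight $\omega_a\in(0,2]$.

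Assign to the arcs distinct polynomials of degree at most 5 over $\mathbb F_p$. This is possible since $p^6\ge M^{110}$. Let $S_a\subseteq\mathbb F_p^2$ be the graph of the polynomial of $a$. Then $|S_a|=p$, and $|S_a\cap S_{a'}|\le5$ for $a\ne a'$. Partition the arcs into as few *groups* of size at most $M^{15}$ as possible.

The only *segment of level 1* is $(s,\tau_1)$. For $2\le t\le d-2$, a *segment of level $t$* is a pair of nodes, the second reachable from the first, whose layers are consecutive multiples of $\ell^{\,d-1-t}$. The program $\mathcal P(H,\omega)$ is defined as follows.

* For $t\le d-2$, the rows of stage $t$ are the segments of level $t$. The row of stage 1 has demand 1.
* For $t<d-2$, stage $t$ has a variable for each way of writing a segment of level $t$ as a concatenation of $\ell$ segments of level $t+1$. It supplies one unit to the former and demands one unit from each of the latter.
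* Stage $d-2$ has a variable for each directed path joining the ends of a segment of level $d-2$. It supplies one unit to that segment. For each arc $a$ of the path, it demands one unit from every point of $S_a$.
* Stage $d-1$ has a row for each point $\pi\in\bigcup_aS_a$, whose supply is a variable $w_\pi$.
* Stage $d$ has one variable $z$, which is the objective. For each group $G$ it has the row
$$z\ge\frac1p\sum_{a\in G}\omega_a\sum_{\pi\in S_a}w_\pi.\tag{5}$$

This is a $d$-stage positive program. It has at most $M\cdot M^{110(\ell+1)}$ variables, each with at most $2M^{110}$ nonzeros. Its size is therefore at most $M^{250\ell}$.

A *trail* is a path from $s$ to layer $M$ whose arcs have weight at most $2M^{-4}$, such that every other arc leaving a node of the path has weight at least $1/2$.

**Lemma 7** *Suppose that $(H,\omega)$ has a trail $P^*$. If $P^*$ ends at $\tau_1$, then $\mathrm{OPT}\le3M^{-3}$. If it ends at $\tau_0$, then $\mathrm{OPT}\ge1/(2M)$.*

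*Proof:* In the first case, set to 1 the variables that describe the recursive subdivision of $P^*$, and let $w_\pi$ be the number of arcs $a'\in P^*$ with $\pi\in S_{a'}$. The right side of (5) is
$$\frac1p\sum_{a\in G}\sum_{a'\in P^*}\omega_a|S_a\cap S_{a'}|\le M\cdot2M^{-4}+\frac{M^{15}\cdot M\cdot2\cdot5}{p}\le3M^{-3}.$$

In the second case, take any feasible solution and build a random path from $s$ to $\tau_1$. Start with the segment $(s,\tau_1)$. For each segment reached, choose one of its suppliers with probability proportional to its value, and continue with the parts of that supplier.

By induction on the level, each variable is chosen with probability at most its value. Indeed, a segment is then reached with probability at most its demand, which is at most its supply. Hence, for $\pi\in S_a$, the value $w_\pi$ is at least the probability that the random path contains $a$.

The random path must leave $P^*$, and it does so through one of at most $M$ arcs of weight at least $1/2$. One such arc is used with probability at least $1/M$. The row of its group gives $z\ge1/(2M)$. ■

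We say that an algorithm *decides the gap* if it distinguishes $\mathrm{OPT}\le3M^{-3}$ from $\mathrm{OPT}\ge1/(2M)$ with probability at least $2/3$. Any algorithm that achieves an approximation ratio below $M^2/6$ with this probability decides the gap on the programs above.

### 5.2 Hiding the trail

**Theorem 8** *In the product model, every randomized algorithm that decides the gap on $d$-stage positive programs of size at most $M^{250\ell}$ uses at least $M/(100\log M)$ products in the worst case.*

*Proof:* As in lower bounds for convex optimization [14], we compare the real experiment with one in which the hidden object is released gradually.

Let each of the layers $0,\dots,M-1$ of $H$ be a copy of $\{0,1\}^h$, with $s=0^h$. The two arcs leaving a node append a bit and drop the first bit. From layer $M-1$, the arc that appends bit $\beta$ goes to $\tau_\beta$. There are $2V$ arcs between any two consecutive layers.

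Choose uniform bits $\beta_1,\dots,\beta_M$, and let $P^*=(a_1,\dots,a_M)$ be the path from $s$ that appends them in order. For $i>h$, the arc $a_i$ is the one named by $(\beta_{i-h},\dots,\beta_i)$. Put
$$\omega=\mu+\nu\,\mathbf g,\qquad \mu_a=M^{-4}+\mathbf 1[a\notin P^*],\qquad \nu=M^{-5},$$
where $\mathbf g$ is a standard Gaussian vector indexed by the arcs. With probability $1-o(1)$ as $M\to\infty$, all $|\mathbf g_a|<M$. In that case the weights lie in $(0,2]$ and $P^*$ is a trail.

Suppose that an algorithm decides the gap with $T<M/(100\log M)$ products. By Lemma 7, it finds $\beta_M$ with probability at least $2/3-o(1)$. By averaging we may fix its random choices. We stop it after $T$ products on any input.

Only the coefficients of (5) depend on $\omega$, and they do so linearly. A product therefore reveals one linear functional of $\omega$ per group, or one per point. There are $\lceil2VM/M^{15}\rceil$ groups and at most $p^2$ points. Both numbers are at most $\kappa=4VM^{-14}$.

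Let $E_t$ be the span of the functionals in the first $t$ products, with $E_0=\{\mathbf 0\}$. Let $\Pi_t$ be the orthogonal projection onto $E_t\cap E_{t-1}^\perp$. It has rank at most $\kappa$ and is determined by the earlier answers. We may regard $\Pi_t\omega$ as the $t$th answer. Orthogonal components of a standard Gaussian vector are independent. So, given $P^*$ and the earlier answers, this answer is Gaussian with mean $\Pi_t\mu$ and covariance $\nu^2\Pi_t$.

In the *ideal* experiment, the $t$th answer has the same covariance but has mean $\Pi_t\mu^{(t)}$, where
$$\mu^{(t)}=\mu+\sum_{i>th}\mathbf e_{a_i}$$
and $\mathbf e_a$ is a unit vector. The vector $\mu^{(t)}$ depends only on $\beta_1,\dots,\beta_{th}$. Hence the first $t$ ideal answers are independent of all later bits. Since $Th<M$, the algorithm finds $\beta_M$ with probability at most $1/2$ in the ideal experiment.

In that experiment, for $i>th$, the arc $a_i$ depends only on bits after position $(t-1)h$. It is thus independent of $\Pi_t$ and uniform among the $2V$ arcs in its position. By the Cauchy–Schwarz inequality,
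$$\mathbb E\,\|\Pi_t(\mu^{(t)}-\mu)\|^2\le M\sum_{i>th}\mathbb E\,\|\Pi_t\mathbf e_{a_i}\|^2\le\frac M{2V}\,\mathbb E\sum_a\|\Pi_t\mathbf e_a\|^2\le\frac{M\kappa}{2V}.$$

Now consider the joint law of $P^*$ and all the answers. By the chain rule, the relative entropy of the ideal law with respect to the real law is
$$\sum_{t=1}^T\frac{\mathbb E\,\|\Pi_t(\mu^{(t)}-\mu)\|^2}{2\nu^2}\le\frac{TM\kappa}{4V\nu^2}=TM^{-3}\le M^{-2}.$$
By Pinsker's inequality, the two laws differ by at most $1/M$ in total variation. The real success probability is therefore at most $1/2+1/M$, a contradiction. ■

## 6 Extension to Message Passing

Theorem 8 does not cover the message model, because agents see their own coefficients. We use the same programs with a different graph. As in [5], two players simulate the two sides of a small cut in the network. The last part of the proof is the pointer-chasing argument of Nisan and Wigderson [15], which we include for completeness.

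**Theorem 9** *Consider the message model with $N=M^{250\ell}$, $\Gamma=M^{25}$, and messages of at most $M^3$ bits. Suppose that a randomized algorithm for $d$-stage positive programs returns, with probability at least $2/3$, a feasible solution of cost at most $M\cdot\mathrm{OPT}$. Then it takes at least $M/(100\log M)$ rounds in the worst case.*

*Proof:* Let $R=\lfloor(M-1)/h\rfloor$. Let $f_1,\dots,f_{2R-1}$ be independent uniform functions from $\{0,1\}^h$ to itself, and let $f_{2R}$ be the identity. Alice holds the functions of odd index and Bob holds the others. Put $v_0=0^h$ and $v_i=f_i(v_{i-1})$.

For $1\le i\le R+1$ and $v\in\{0,1\}^h$, the graph $H$ has a node $(i,v)$ in layer $(i-1)h$. The source is $(1,v_0)$. For $i\le R$, node $(i,v)$ is the root of a complete binary tree of depth $h$, whose leaf $v'$ is identified with the node $(i+1,f_{2i}(v'))$. From $(R+1,v)$, a path of $M-Rh$ arcs leads to $\tau_\beta$, where $\beta$ is the last bit of $v$. This graph has $O(MV^2)\le M^{110}$ nodes and arcs. Name each arc by its position in its tree or path, so that the sets $S_a$ and the groups are fixed in advance.

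In the tree of $(i,v)$, the arcs leading to leaf $f_{2i-1}(v)$ have weight $M^{-4}$. So do the arcs of the final paths. All other arcs have weight 1. All nonzero data of $\mathcal P(H,\omega)$ then lie in $[M^{-25},M^{25}]$. There is a trail, and its end is given by the last bit of $v_{2R-1}$.

The weights depend only on Alice's input, and the graph depends only on Bob's. Alice simulates $z$, the rows (5) and the variables $w_\pi$. Bob simulates all other agents. The only neighbors on opposite sides are each $w_\pi$ and the row that it supplies. So a round is simulated by one message of $p^2M^3\le4M^{43}$ bits in each direction.

Suppose that the algorithm takes fewer than $M/(100\log M)\le2R-3$ rounds. By Lemma 7, Alice can read the last bit of $v_{2R-1}$ from $z$ and announce it in one more round. Pad the protocol to exactly $2R-2$ rounds, and fix its random choices so that it succeeds with probability at least $2/3$ over the inputs. In round $t$, let the owner of $f_t$ also announce $v_t$. The whole transcript has at most $I=9M^{44}$ bits.

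Let $\mathcal T_t$ be the transcript after $t$ rounds. Given $\mathcal T_t$, the players' inputs are independent. Let $\delta_t$ be the expected total variation distance from uniform of the law of $v_{t+1}$ given $\mathcal T_t$. Then $\delta_0=0$. We claim that
$$\delta_{t+1}\le\delta_t+\sqrt{I/V}\qquad(0\le t<2R-2).$$

Let $Y$ be the message sent in round $t+1$ by the owner of $f_{t+2}$. Let $\Delta(v)\in[0,1]$ be the distance from uniform of the law of $f_{t+2}(v)$ given $(\mathcal T_t,Y)$. Given $\mathcal T_t$, the pair $(Y,f_{t+2})$ is independent of the other player's message, which includes $v_{t+1}$. Therefore
$$\delta_{t+1}=\mathbb E\,\Delta(v_{t+1})\le\delta_t+\frac1V\sum_v\mathbb E\,\Delta(v).$$
The values $f_{t+2}(v)$ are independent, so their mutual informations with $(\mathcal T_t,Y)$ sum to at most $I$. By the inequalities of Pinsker and Jensen, the last average is at most $\sqrt{I/V}$. This proves the claim.

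Hence $\delta_{2R-2}\le M\sqrt{I/V}\le3M^{-4}$. The announced bit is correct with probability at most $1/2+3M^{-4}$, a contradiction. ■

**Remark.** Every agent in these programs is within $2d$ hops of $z$. The obstacle is thus bandwidth and not distance.

**Corollary 10** *Fix $0<\epsilon\le1$ and let $N$ be large. Consider the worst-case cost of finding a $(1+\epsilon)$-approximate solution to $d$-stage positive programs of size at most $N$, with success probability $2/3$. Measure it either in products, or in rounds of $O(\log N)$-bit messages with $\Gamma=N$.*

*(a) For fixed $d\ge3$, the cost lies between $(\log N)^{d-2-o(1)}$ and $O((\log N)^{2d+2})$.*

*(b) For $3\le d\le\sqrt{\log N}$, it is $(\log N)^{\Theta(d)}$.*

*(c) For $d=2+\lfloor(\log N)/500\rfloor$, it is $N^{\Omega(1)}$.*

*Proof:* The upper bounds follow from Theorem 5. For the lower bounds in (a) and (b), take $\ell=\lfloor\log N/(250\,d\log\log N)\rfloor$. This is $(\log N)^{1-o(1)}$ in case (a) and at least $(\log N)^{0.4}$ in case (b). For (c), take $\ell=2$.

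In each case $M^{250\ell}\le N$, and $M^3$ exceeds any fixed multiple of $\log N$. Telling the agents larger values of $N$ and $\Gamma$ does not affect the proof of Theorem 9. So Theorems 8 and 9 give the lower bound $M/(100\log M)$, which has the stated size. ■

**Remark.** The bound in (c) survives if constraints may be violated. Suppose that $x$ costs at most $2\,\mathrm{OPT}$ and that every demand is at most twice its supply. Multiplying stage $t$ by $2^t$ gives a feasible solution of cost at most $2^{d+1}\mathrm{OPT}=8M\cdot\mathrm{OPT}$, which still separates the two cases of Lemma 7. So in these two models, the polylogarithmic bounds for mixed packing and covering cannot extend to linear programs with arbitrary signs, even with a constant relative error in every constraint.

## 7 Conclusions

For every fixed number of stages, positive programs can be approximated in polylogarithmic parallel time and nearly linear work. This covers fractional design with shared back-up capacity on given paths. In the product and message models, the exponent of the logarithm must grow linearly with the number of stages.

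Several questions remain. For fixed $d$ and $\epsilon$, the true exponent lies between $d-2$ and $2d+2$, and we do not know where. Our lower bounds do not address the dependence on $\epsilon$, so a bound of the form $\epsilon^{-O(1)}(d\log N)^{O(d)}$ is not excluded. Finally, we have not implemented the algorithm, and its parameters were chosen for the sake of a short proof. A sharper two-stage version would be the natural candidate for experiments on real networks.
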